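\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{\LARGE\bf Randomized Data-Driven Control under Denial-of-Service Attains the Exact Disturbance Margin for Global Stabilization with Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven predictive control can stabilize an unknown linear system under denial-of-service (DoS) attacks, but its guarantee is local, and the admissible noise shrinks as the attack grows stronger. This paper determines exactly which disturbances allow global stabilization when the input is bounded and the model is unknown. The plant is discrete-time, stabilizable and observable. Attacks block the sensor channel for periods of bounded but unknown length, and each packet carries enough outputs to determine the state. We give a condition on the plant and the disturbance set that is necessary even for a controller that knows the model, the state and the future disturbance. Whenever it holds, a single randomized controller, given only the input set and a noise bound, satisfies a global input-to-state stability estimate in terms of that bound, at every confidence level below one. Thus neither the missing model nor the attack reduces the disturbance margin. Randomization is unnecessary if the non-real eigenvalues on the unit circle are semisimple. It cannot be avoided in general: on a family of double oscillators, every deterministic controller loses a fixed, though very small, fraction of the margin, however narrow the interval in which the frequency is known to lie. The controller is designed to establish the limit, and its transients can be large.
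\end{abstract}

\section{Introduction}
Control loops that are closed over a network can be interrupted by denial-of-service (DoS) attacks. De Persis and Tesi \cite{PT} described such attacks through their frequency and duration, and Feng and Tesi \cite{FT} showed that a model-based predictor withstands the largest possible class of them.

Liu, Sun, Wang, Bullo and Chen \cite{Liu} asked whether the same resilience is available without a model. Building on \cite{Willems,Berberich}, they proposed an input-constrained data-driven predictive controller and obtained local input-to-state stability (ISS) for the same class of attacks. The noise must lie below an unspecified threshold, and they point to a trade-off between this threshold and the strength of the attack. A learning approach based on adaptive dynamic programming appears in \cite{Gao}. These results compare data-driven and model-based control by the attacks that they tolerate. They leave open whether a controller with bounded inputs and no model can be global, and how much disturbance rejection it has to give up.

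With a known model and no attack, a stabilizable linear system is globally stabilizable by bounded inputs exactly when it has no exponentially unstable mode \cite{SSY,YSS}. Small disturbances are treated in \cite{ACM}, and several classes of sustained ones in \cite{Wang}. Classical adaptive results under saturation concern stable plants or plants with one integrator \cite{FZP,CGM}. The closest recent work that we know, by Siriya, Zhu, Ne\v{s}i\'c and Pu \cite{Siriya}, gives high-probability bounds for unknown multivariable plants. It allows unbounded noise, but assumes state measurements, $\|A\|\le1$, independent zero-mean disturbances, an excitation condition, and a sufficient condition on the saturation level. Exact limits of learning under adversarial noise are known in other, scalar, problems \cite{XG,Ho,PD}.

The goal here is the exact limit in the architecture of \cite{Liu}. The main obstacle is a Jordan block with an unknown non-real eigenvalue on the unit circle. A state that takes $N$ steps to remove reveals the frequency only to within order $1/N$. An error of that order acts like an extra disturbance of order one, however large $N$ is, and near the limit no input authority is left to absorb it. On the other hand, a random guess inside the uncertainty interval is accurate enough with a probability that does not depend on $N$, and one accurate guess serves at all smaller scales. We show that such guessing attains the limit, and that no deterministic rule can replace it.

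Several ingredients are borrowed. Averaged support functions describe the long-time reachable sets of oscillators \cite{FO}. The scaling is that of low-gain design \cite{Lin}, the sliding variable is standard \cite{SL}, and the input is chosen by extremal aiming \cite{Blackwell,KS}. Searching through a list of controllers goes back to \cite{Martensson,FB}. Lower bounds that keep many plants consistent with the data appear in \cite{XG,Ho}.

The contributions are as follows.
\begin{itemize}
\item[\textbf{c1)}] A load $\Lambda$ is introduced that compares the disturbance set with the input set. The conditions $\rho(A)\le1$ and $\Lambda<1$ are necessary for global ISS, whatever information the controller has (Proposition~\ref{pro:nec}).
\item[\textbf{c2)}] For stabilizable and observable plants, the same conditions suffice for one randomized model-free controller that knows a noise bound. It achieves global ISS in probability under every attack with bounded blackouts and for measurement noise of any finite size (Theorem~\ref{thm:main}).
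\item[\textbf{c3)}] No deterministic controller has this property, even without attacks and measurement noise (Theorem~\ref{thm:gap}).
\end{itemize}

\emph{Notation:} Norms are Euclidean unless marked, $\rho(A)$ is the spectral radius, $\ii$ is the imaginary unit, $c^*$ is the complex conjugate of $c$, and $(a)_+=\max\{a,0\}$. The vector $u_{[t_1,t_2]}$ stacks $u_{t_1},\dots,u_{t_2}$. For a compact set $S$ and a real row vector $\varphi$, let $h_S(\varphi)=\max_{s\in S}\varphi s$. The mean of a sequence is $\langle a_t\rangle=\lim_{H\to\infty}H^{-1}\sum_{t=1}^Ha_t$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

\section{Preliminaries and Problem Formulation}
\subsection{Networked control system}
Consider the plant
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad \zeta_t=Cx_t+Du_t+v_t
\end{equation}
with state $x_t\in\mathbb R^n$, input $u_t$, disturbance $w_t$, measured output $\zeta_t$ and measurement noise $v_t$. At each $t\ge\eta$ the sensor sends the packet $\zeta_{[t-\eta,t-1]}$. If it arrives, we call $t$ a \emph{reception}, and the controller knows
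\[
z_t:=\begin{bmatrix}u_{[t-\eta,t-1]}\\ \zeta_{[t-\eta,t-1]}\end{bmatrix}
\]
when it chooses $u_t$. The actuator channel is reliable.

\begin{assumption}[\emph{Plant}]\label{as:plant}
The pair $(A,B)$ is stabilizable, and the matrix stacking $C,CA,\dots,CA^{\eta-1}$ has rank $n$. The matrices and the order $n$ are unknown.
\end{assumption}

\begin{assumption}[\emph{Input and noise}]\label{as:noise}
The input must lie in a known compact set $\UU$ with $0$ in its interior. The disturbance lies in an unknown compact set $\WW$ containing $0$. A number $\bar v\ge0$ with $\|w_t\|,\|v_t\|\le\bar v$ for all $t$ is known.
\end{assumption}

No offline data are required. Solving the output equations for $x_{t-\eta}$ and propagating forward gives a matrix $\Gamma$ and a constant $K$, both unknown, with
\begin{equation}\label{eq:Gamma}
\|x_t-\Gamma z_t\|\le K\bar v,\qquad t\ge\eta .
\end{equation}
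The objective is the global ISS estimate
\begin{equation}\label{eq:iss}
\|x_t\|\le\beta(\|x_0\|,t)+\alpha(\bar v)\qquad\text{for all }t\ge0,
\end{equation}
where $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$ do not depend on $x_0$ or $\bar v$. As in \cite{Liu}, the gain is evaluated at the bound $\bar v$ given to the controller.

\subsection{Denial-of-Service attack}
\begin{assumption}[\emph{Bounded blackouts}]\label{as:dos}
For some unknown integer $T$, any $T$ consecutive instants from time $\eta$ on contain a reception.
\end{assumption}

The model of \cite{PT,FT,Liu} allows at most $\kappa_d+\tau/\nu_d$ blocked instants and $\kappa_f+\tau/\nu_f$ attack onsets in any $\tau$ consecutive instants. Maximum resilience means tolerating all attacks with $1/\nu_f+1/\nu_d<1$. Then $\nu_d>1$, so a blackout lasts at most $\kappa_d/(1-1/\nu_d)$ steps. Assumption~\ref{as:dos} therefore covers this whole class.

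The controller may make random draws. The plant and $x_0$ are fixed beforehand. An \emph{adversary} chooses the disturbance, the noise and the attack, subject to the assumptions, as measurable functions of the past. It may know the plant, the algorithm, the current input and all draws already made, but not future draws.

\subsection{Modes on the unit circle}
For the eigenvalues of $A$ with modulus one and nonnegative imaginary part, fix a complete system of left Jordan chains, indexed by $j=1,\dots,J$. Chain $j$ has eigenvalue $\lambda_j$, length $k_j$, and rows $p_{j,1},\dots,p_{j,k_j}$ with
\begin{equation}\label{eq:chain}
p_{j,l}A=\lambda_j(p_{j,l}+p_{j,l+1}),\qquad p_{j,k_j+1}:=0 .
\end{equation}
The rows are real if $\lambda_j$ is real, and $k_1\ge\dots\ge k_J$. Write $q_j:=p_{j,k_j}$ for the eigenvector. Chain $j$ is a \emph{repeated resonance} if $\lambda_j\notin\mathbb R$ and $k_j\ge2$.

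Let $\mathcal C$ be the set of $c\in\mathbb C^J$ such that $c_j$ is real whenever $\lambda_j$ is real. Put
\[
\varphi^c_t:=\re\sum_{j=1}^Jc_j^*\lambda_j^{-t}q_j,\qquad c\in\mathcal C .
\]
These are the real solutions of $\varphi_{t+1}A=\varphi_t$ that are bounded on $\mathbb Z$. A time shift by $t$ replaces $c_j$ with $\lambda_j^tc_j$, which preserves $\mathcal C$ and $\|c\|$.

\begin{definition}[\emph{Load}]
Set $\Lambda:=0$ if $J=0$, and otherwise
\begin{equation}\label{eq:load}
\Lambda:=\max_{c\in\mathcal C,\ \|c\|=1}\ \frac{\langle h_\WW(\varphi^c_t)\rangle}{\langle h_\UU(-\varphi^c_tB)\rangle}.
\end{equation}
\end{definition}

Both means exist because the sequences are almost periodic, and both are Lipschitz and positively homogeneous in $c$. To see that the denominator is positive, take $\lambda=\lambda_i$ with $c_i\ne0$. Then $\langle\lambda^t\varphi^c_tB\rangle$ is a positive multiple of $\sum_{j:\lambda_j=\lambda}c_j^*q_jB$, which is nonzero by stabilizability. Hence $\langle\|\varphi_t^cB\|\rangle>0$, and $\UU$ contains a ball about $0$.

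\begin{remark}[\emph{Two examples}]\label{rmk:load}
For matched disturbances, $\WW=-\delta B\UU$ with $\delta\ge0$, one has $\Lambda=\delta$ whenever $J\ge1$. For a planar rotation by an irrational multiple of $\pi$, with $B$ a unit vector, $\UU=[-1,1]$ and $\WW$ the disk of radius $\bar w$, one has $\Lambda=\pi\bar w/2$.
\end{remark}

\subsection{The model-based limit}
Write $G(\varphi):=h_\WW(\varphi)-h_\UU(-\varphi B)$.

\begin{proposition}[\emph{Necessity}]\label{pro:nec}
Let Assumptions \ref{as:plant} and \ref{as:noise} hold, and suppose that $\rho(A)>1$ or $\Lambda\ge1$. There is a disturbance sequence in $\WW$ with the following property. For every $R$ there is an $x_0$ such that $\|x_t\|\ge R$ for all $t$ and all input sequences in $\UU$.
\end{proposition}
\begin{proof}
If $qA=\lambda q$ with $q\neq0$ and $|\lambda|>1$, take $w\equiv0$. Then $|qx_{t+1}|\ge|\lambda||qx_t|-\max_{u\in\UU}|qBu|$, so $|qx_t|$ is nondecreasing when $|qx_0|$ is large.

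If $\Lambda\ge1$, choose a unit vector $c$ with $\langle G(\varphi^c_t)\rangle\ge0$, and let $S_t=\sum_{i=1}^tG(\varphi^c_i)$. For each $m\ge1$, the sequence $S_t+t/m$ tends to infinity, so it is minimal at some $t_m$. Thus $S_{t_m+t}-S_{t_m}\ge-t/m$ for all $t\ge0$. Let $c'$ be a limit point of the shifts of $c$ by $t_m$, and let $\varphi=\varphi^{c'}$. Then $\sum_{i=1}^tG(\varphi_i)\ge0$ for all $t$. Let $w_t$ maximize $\varphi_{t+1}w$ over $\WW$. For any inputs,
\[
\varphi_{t+1}x_{t+1}-\varphi_tx_t=\varphi_{t+1}(Bu_t+w_t)\ge G(\varphi_{t+1}),
\]
so $\varphi_tx_t\ge\varphi_0x_0$. The sequence $\varphi$ is bounded. Also $\varphi_0\ne0$, since the $q_j$ and the conjugates of those with non-real $\lambda_j$ are linearly independent. Take for $x_0$ a large multiple of $\varphi_0^\top$.
\end{proof}

The disturbance in this proof does not react to the input. It therefore excludes \eqref{eq:iss}, with $\bar v=\max_{w\in\WW}\|w\|$, even for a controller that suffers no attack and knows the model, the state and the future.

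\section{Data-Driven Resilient Control at the Model-Based Limit}
We first describe a countable family of candidate controllers and a rule for switching between them. We then show that every plant not excluded by Proposition~\ref{pro:nec} has a candidate that succeeds with a probability bounded below independently of the initial state.

\subsection{Randomized resilient controller}
A candidate is specified by a \emph{code}, which consists of
\begin{itemize}
\item integers $J\ge0$, $n\ge k_1\ge\dots\ge k_J\ge1$ and $L,Q,M\ge1$, and rationals $\vartheta,\varepsilon,\bar v_0\in(0,1)$;
\item for each $j\le J$, a root of unity $\lambda_j^0$, rows $a_j,g_j$ with entries in $\mathbb Q+\ii\mathbb Q$, and an optional mark;
\item finitely many rational matrices $U_0,\dots,U_{H'-1}$.
\end{itemize}
There are countably many codes. A code is \emph{matched} to the plant if $n$, $J$ and the $k_j$ are those of the plant, the marked indices are its repeated resonances, and
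\begin{equation}\label{eq:matched}
\|a_j-p_{j,1}\Gamma\|\le\varepsilon,\qquad\|g_j-q_jB\|\le\varepsilon,\qquad|\lambda_j^0-\lambda_j|\le\varepsilon,
\end{equation}
with $\lambda^0_j=\lambda_j$ when $\lambda_j$ is real. The rules below use only the code and the data. Ties in minimizations are broken by a fixed measurable rule. A candidate whose instructions are undefined proposes the input $0$.

\emph{1) The level rule.} A level has a size $Y$, which is a power of two, and lasts $LY$ steps from its initial time $t_0$. Let $N_j:=Y^{1/k_j}$. The receptions $s\ge t_0+\eta$ within the level are called \emph{samples}, and $m_j(s):=a_jz_s/Y$. Each chain begins the level inactive. Let $s_j$ be the first sample with $|m_j(s_j)|\ge\vartheta^n$, if there is one. Chain $j$ is \emph{active} from time $s_j+\lceil\vartheta N_j\rceil$ to the end of the level.

An unmarked chain uses the eigenvalue estimate $\hat\lambda_j:=\lambda_j^0$. A marked chain draws its estimate when it first becomes active in the current run of the candidate, and keeps it for the rest of that run. With $W:=\vartheta^nN_j/32$, let $\lambda'$ minimize
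\begin{equation}\label{eq:fit}
\max_{\text{samples }s\in[s_j,s_j+W]}\big|m_j(s)-(\lambda')^{s-s_j}m_j(s_j)\big|
\end{equation}
subject to $|\lambda'|=1$ and $|\lambda'-\lambda_j^0|\le\varepsilon$. Then set
\begin{equation}\label{eq:draw}
\hat\lambda_j:=\lambda'e^{\ii\chi/W},\qquad\chi\text{ uniform on }[-2,2]\text{ and independent of the past}.
\end{equation}
This is the only use of randomness.

For $t\ge t_0+\vartheta N_j$, the \emph{nodes} of chain $j$ are $s^{(0)},\dots,s^{(k_j-1)}$, where $s^{(i)}$ is the last sample not later than $t-i\vartheta N_j/k_j$. For an active chain, let $P$ be the polynomial of degree less than $k_j$ such that
\[
P\big((s-t)/N_j\big)=\hat\lambda_j^{\,t+1-s}m_j(s)\quad\text{at every node }s,
\]
and let $\hat\sigma_j(t):=\sum_{l=1}^{k_j}\binom{k_j-1}{l-1}P^{(l-1)}(0)$. The input is
\begin{equation}\label{eq:aim}
u_t\in\arg\min_{u\in\UU}\ \re\sum_{j\text{ active}}\hat\sigma_j(t)^*g_ju .
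\end{equation}

\emph{2) The local rule.} A cycle starts at a reception $s$ and applies $u_{s+i}=U_iz_s$ for $0\le i<H'$. It then applies $0$ until the first reception $s'\ge s+H'+\eta$, where the next cycle starts. Playing out a plan and then zeros is the strategy of \cite{Liu}.

\emph{3) A run of a candidate.} A run starts at a reception $t_*$. Put $r:=\|z_{t_*}\|+\bar v$. If $r\le\bar v_0$, the run uses the local rule forever. Otherwise, let $Y_+$ and $Y_-$ be the least powers of two with
\[
Y_+\ge Q\varepsilon^{-n}(1+r)^n,\qquad Y_-\ge\varepsilon^{-n}(1+\bar v).
\]
The run executes the levels $Y_+,Y_+/2,\dots,Y_-$. If $\bar v>\bar v_0$, it then repeats level $Y_-$ forever. If $\bar v\le\bar v_0$, it applies $0$ until the first reception at least $\eta$ steps later, and uses the local rule from then on. The \emph{envelope} of the run is
\begin{equation}\label{eq:env}
E(t):=r\Psi e^{-(t-t_*)/\Psi}+M\bar v,\qquad\Psi:=M(1+r)^n .
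\end{equation}
Algorithm~\ref{alg:main} abandons a candidate when a packet violates its envelope.

\begin{algorithm}[h]
\caption{Randomized resilient control with bounded inputs.}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\UU$ and $\bar v$. Fix a list in which every code occurs infinitely often.
\STATE Apply $0$ until the first reception, and start the first candidate there.
\STATE \textbf{If} $t$ is a reception and $\|z_t\|>E(t)$, start a run of the next candidate at $t$.\label{step}
\STATE Apply the proposed input if it lies in $\UU$ and has norm at most $E(t)$. Otherwise apply $0$.
\STATE Increase $t$ by one and return to line \ref{step}.
\end{algorithmic}
\end{algorithm}

\subsection{Stability analysis}
In Lemmas \ref{lem:interp}--\ref{lem:cand}, Assumptions \ref{as:plant}--\ref{as:dos} hold, $\rho(A)\le1$, $\Lambda<1$, and the code is matched. Constants implied by $O(\cdot)$ depend only on the plant, $\eta$, $\UU$, $\WW$ and $T$. We will choose a number $b$ and then $L$, $\vartheta$, $\varepsilon$, in this order. Throughout, $\vartheta\le b\le1/3$, and $\varepsilon$ is at most a sufficiently small multiple of $\vartheta^n$.

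Consider a level $Y\ge\varepsilon^{-n}(1+\bar v)$. Then $1/\varepsilon\le N_1\le\dots\le N_J\le Y$ and $\bar v\le\varepsilon Y$. Define $X^j(t)\in\mathbb C^{k_j}$ by
\[
X^j_l(t):=\lambda_j^{-t}p_{j,l}x_t/N_j^{k_j-l+1}.
\]
With $f_j(t):=\lambda_j^{-t-1}q_j(Bu_t+w_t)=O(1)$, equation \eqref{eq:chain} gives
\begin{equation}\label{eq:X}
N_j\big(X^j_l(t+1)-X^j_l(t)\big)=
\begin{cases}X^j_{l+1}(t)+O(1/N_j),&l<k_j,\\ f_j(t),&l=k_j.\end{cases}
\end{equation}
Let $\Pi$ be the spectral projector onto the stable subspace of $A$, and let $\|\cdot\|_{\rm s}$ be a norm on that subspace in which $A$ is a strict contraction. Define
\[
\mathcal B(Y):=\{x:\ \|X^j\|\le b\text{ for all }j,\ \|\Pi x\|_{\rm s}\le Y\}.
\]
This set does not depend on $t$ and increases with $Y$. Halving $Y$ multiplies each $X^j_l$ by at most $2$. So a state with all $\|X^j\|\le b/2$ and $\|\Pi x\|_{\rm s}\le Y/2$ at level $Y$ belongs to $\mathcal B(Y/2)$.

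Call an instant $t$ of the level \emph{regular} if $\|X^j\|\le2$ for all $j$ and $\|\Pi x\|_{\rm s}\le Y$ throughout $[t_0,t]$. Up to a regular instant the state is $O(Y)$, and $X^j$ moves by $O(1/N_j)$ per step. At a regular sample $s$ we have $\|z_s\|=O(Y)$, so \eqref{eq:Gamma} and \eqref{eq:matched} give
\begin{equation}\label{eq:meas}
m_j(s)=\lambda_j^sX^j_1(s)+O(\varepsilon).
\end{equation}
The index $j$ is dropped in the next two lemmas.

\begin{lemma}[\emph{Reconstruction from samples}]\label{lem:interp}
Let $t\ge t_0+\vartheta N$ be regular. If a polynomial $P$ of degree less than $k$ satisfies $P((s-t)/N)=X_1(s)+O(\vartheta^n)$ at every node $s$, then $P^{(l-1)}(0)=X_l(t)+O(\vartheta)$ for $1\le l\le k$.
\end{lemma}
\begin{proof}
Let $\tau=(s-t)/N\in[-\vartheta,0]$. By \eqref{eq:X}, $X_k(s)=X_k(t)+O(\vartheta)$. Sum \eqref{eq:X} successively for $l=k-1,\dots,1$, and replace Riemann sums by integrals at a cost of $O(1/N)$. This yields
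\[
X_1(s)=P_0(\tau)+O(\vartheta^k+\varepsilon),\qquad P_0(\tau):=\sum_{l=1}^kX_l(t)\frac{\tau^{l-1}}{(l-1)!}.
\]
So $P-P_0=O(\vartheta^k)$ at the nodes. Samples have gaps $O(1)$, so the values of $\tau/\vartheta$ at the nodes are $-i/k+O(\varepsilon/\vartheta)$, and their Vandermonde matrix has a bounded inverse. The coefficient of $\tau^{l-1}$ in $P-P_0$ is therefore $O(\vartheta^{k-l+1})=O(\vartheta)$.
\end{proof}

Call a draw \emph{good} if $|\hat\lambda-\lambda|N\le\vartheta^n$, and \emph{bad} otherwise. Since the levels of a run never increase, a good draw satisfies this inequality for the rest of the run.

\begin{lemma}[\emph{Scale-free success probability}]\label{lem:draw}
A draw made at a regular instant is good with conditional probability at least $p_0:=\vartheta^{2n}/64$, given the past.
\end{lemma}
\begin{proof}
Here $k\ge2$. For the samples in \eqref{eq:fit}, equation \eqref{eq:X} gives $|X_1(s)-X_1(s_j)|\le3W/N=3\vartheta^n/32$. By \eqref{eq:meas}, the value of \eqref{eq:fit} at the feasible point $\lambda$ is at most $\vartheta^n/4\le|m(s_j)|/4$. The same then holds at the minimizer $\lambda'=\lambda e^{\ii\delta}$, where $\delta=O(\varepsilon)$. Hence $|e^{\ii\delta(s-s_j)}-1|\le1/2$ at these samples. Their gaps are $O(1)$, so $|e^{\ii\delta\tau}-1|\le1$ for every real $\tau\in[0,W]$. This forces $|\delta|W\le\pi/3$.

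The draw is good if $|\chi+\delta W|\le\vartheta^nW/N=\vartheta^{2n}/32$. These values of $\chi$ form an interval of length $\vartheta^{2n}/16$ inside $[-2,2]$.
\end{proof}

The next lemma is the central step. All chains share one input and may need nearly all of its authority, while their time scales $N_j$ can differ by unbounded factors.

\begin{lemma}[\emph{Contraction over one level}]\label{lem:level}
There are $b,L,\vartheta,\varepsilon$ with the following property. Suppose that $x_{t_0}\in\mathcal B(Y)$ and that no earlier draw of the run was bad. Then every instant of the level is regular, up to and including the instant of the first bad draw. If there is no bad draw, then $x_{t_0+LY}\in\mathcal B(Y/2)$.
\end{lemma}
\begin{proof}
For some $\rho_0<1$ we have $\|\Pi x_{t+1}\|_{\rm s}\le\rho_0\|\Pi x_t\|_{\rm s}+O(1)$. Since $Y\ge1/\varepsilon$, this norm stays at most $Y$ and ends at most $Y/2$. It remains to treat the chains, so let $J\ge1$.

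\textbf{Step 1: Averaging.} The functions $c\mapsto H^{-1}\sum_{i=1}^HG(\varphi^c_i)$ have a common Lipschitz constant. They therefore converge uniformly on the unit sphere of $\mathcal C$, and the limit is negative because $\Lambda<1$. By homogeneity and the shift property, there are $\kappa>0$ and an integer $H$ with
\begin{equation}\label{eq:avg}
\sum_{i=t+1}^{t+H}G(\varphi^c_i)\le-2\kappa H\|c\|\qquad\text{for all }t\text{ and all }c\in\mathcal C .
\end{equation}

Put $\sigma_j:=\sum_l\binom{k_j-1}{l-1}X^j_l$ and $F_j(t):=N_j(\sigma_j(t+1)-\sigma_j(t))$. By \eqref{eq:X}, $F_j=f_j+O(\|X^j\|+\varepsilon)$. Fix $b_0\in(0,1]$ such that, for small $\varepsilon$, $\|F-f\|\le\kappa$ whenever all $\|X^j\|\le b_0$. Let $\bar t$ be the earliest of three times: the end of the level, the first bad draw, and the first instant at which some $\|X^j\|>b_0$. Then $\bar t$ is regular. We work on $[t_0,\bar t]$.

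Let $c_j(t):=\sigma_j(t)$ if chain $j$ is active and $c_j(t):=0$ otherwise, so that $c(t)\in\mathcal C$. For $t<\bar t$, each node $s$ of an active chain satisfies
\[
\hat\lambda_j^{\,t+1-s}=\lambda_j^{t+1-s}+O(\vartheta^n).
\]
Indeed, either $\hat\lambda_j=\lambda_j$, or $k_j=1$ and $t-s=O(1)$, or the draw was good and $t+1-s\le N_j$. By \eqref{eq:meas} and Lemma~\ref{lem:interp}, $\hat\sigma_j(t)=\lambda_j^{t+1}\sigma_j(t)+O(\vartheta)$. The objective in \eqref{eq:aim} thus differs from $\varphi^{c(t)}_{t+1}Bu$ by $O(\vartheta)$, uniformly on $\UU$. Consequently,
\[
\re\sum_jc_j(t)^*f_j(t)=\varphi^{c(t)}_{t+1}(Bu_t+w_t)\le G\big(\varphi^{c(t)}_{t+1}\big)+O(\vartheta).
\]
Call a block $[t,t+H]\subset[t_0,\bar t]$ \emph{quiet} if no chain becomes active in $(t,t+H]$. On a quiet block $c$ changes by $O(\varepsilon)$, so \eqref{eq:avg} and $\|F-f\|\le\kappa$ give
\begin{equation}\label{eq:block}
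\sum_{t'=t}^{t+H-1}\re\sum_jc_j(t')^*F_j(t')\le-\kappa H\|c(t)\|+O(\vartheta).
\end{equation}

\textbf{Step 2: Separating the time scales.} Define
\[
e_j:=\Big(\sum_{i\le j}\frac{N_i}{N_j}|c_i|^2\Big)^{1/2},\qquad\text{so that }|c_j|\le e_j\le\|c\| .
\]
In each step of a quiet block, $N_i|c_i|^2$ changes by $2\re(c_i^*F_i)+O(\varepsilon)$. Sum over $i\le j$, apply \eqref{eq:block}, and bound the terms with $i>j$ using $F=O(1)$. The result is
\begin{equation}\label{eq:energy}
N_j\big(e_j(t+H)^2-e_j(t)^2\big)\le-2\kappa He_j(t)+O\Big(\vartheta+\sum_{i>j}e_i(t)\Big).
\end{equation}

Let $\varrho\ge\vartheta$ and $t_1\in[t_0,\bar t]$. Suppose that on $[t_1,\bar t]$ we have $\sum_{i>j}e_i=O(\varrho)$, and that each chain activated there has $\|X^i\|=O(\varrho)$ at its activation. We claim that
\begin{equation}\label{eq:decay}
e_j(t)\le\Big(e_j(t_1)-\frac{\kappa(t-t_1)}{2N_j}\Big)_++O(\varrho),\qquad t_1\le t\le\bar t .
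\end{equation}
If $e_j(t)$ exceeds a suitable multiple of $\varrho$, the right side of \eqref{eq:energy} is at most $-\kappa He_j(t)$. Then $e_j$ decreases over the quiet block by at least $\kappa H/(2N_j)$. Otherwise $e_j$ is still $O(\varrho)$ at the end of the block. Now divide $[t_1,t]$ into blocks. At most $J$ of them are not quiet, and at most one is incomplete. Each of these raises $e_j$ by $O(\varrho)$ and forfeits a decrease of $O(\varepsilon)$. This proves \eqref{eq:decay}.

\textbf{Step 3: The remaining coordinates.} Up to and including its activation time, chain $j$ satisfies
\begin{equation}\label{eq:sleep}
\|X^j(t)\|\le\begin{cases}b+O(\vartheta),&t<t_0+3\vartheta N_j,\\ O(\vartheta),&t\ge t_0+3\vartheta N_j.\end{cases}
\end{equation}
The first case holds because $X^j$ moves by $O(1/N_j)$ per step. In the second case put $t'=t-\lceil\vartheta N_j\rceil-1\ge t_0+\vartheta N_j$. Every sample up to $t'$ has $|m_j|<\vartheta^n$. By \eqref{eq:meas}, Lemma~\ref{lem:interp} applies at $t'$ with $P=0$ and gives $X^j(t')=O(\vartheta)$. The motion from $t'$ to $t$ is also $O(\vartheta)$.

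Next, for $t_0\le t_1\le t\le\bar t$,
\begin{equation}\label{eq:filter}
\|X^j(t)\|=O\Big(e^{-(t-t_1)/(2N_j)}\|X^j(t_1)\|+\max_{[t_1,t]}|\sigma_j|+\varepsilon\Big).
\end{equation}
This is immediate if $k_j=1$. Otherwise, express the last coordinate through $\sigma_j$ and $Z=(X^j_1,\dots,X^j_{k_j-1})$. Then \eqref{eq:X} reads $Z(t+1)=(I+S/N_j)Z(t)+O(|\sigma_j(t)|+\varepsilon)/N_j$, where $S$ is the companion matrix of $(s+1)^{k_j-1}$. All eigenvalues of $S$ equal $-1$. So in a suitable quadratic norm, $I+S/N_j$ has norm at most $1-1/(2N_j)$ for large $N_j$, and \eqref{eq:filter} follows.

\textbf{Step 4: Choice of the parameters.} No chain is active at $t_0$, so $e_j(t_0)=0$. Using \eqref{eq:sleep}, apply \eqref{eq:decay} with $\varrho=b$ and $t_1=t_0$ for $j=J,J-1,\dots,1$ in turn. This gives $e_j=O(b)$ for all $j$. By \eqref{eq:sleep}, and by \eqref{eq:filter} started at the activation time, $\|X^j\|=O(b)$ on $[t_0,\bar t]$. Fix $b$ so small that these bounds imply $\|X^j\|<b_0$ and $e_j\le\kappa/2$. Then $\bar t$ is the end of the level or the first bad draw, which proves the first assertion.

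Suppose that no draw is bad. From time $t_0+Y$ on, the second case of \eqref{eq:sleep} applies to every chain. Since $N_j\le Y$, the first term of \eqref{eq:decay} vanishes after $Y$ steps. Taking $\varrho=\vartheta$, we get $e_J=O(\vartheta)$ from $t_0+2Y$ on, then $e_{J-1}=O(\vartheta)$ from $t_0+3Y$ on, and so on. All $e_j$ are $O(\vartheta)$ from $t_0+(J+1)Y$ on. For a chain that is never activated, use \eqref{eq:sleep}. For the others, start \eqref{eq:filter} at the later of $t_0+(J+1)Y$ and the activation time. In both cases, for $L>J+1$,
\[
\|X^j(t_0+LY)\|=O\big(be^{-(L-J-1)/2}+\vartheta\big).
\]
The implied constant does not depend on $L$ or $\vartheta$. Choose $L$, then $\vartheta$, to make this at most $b/2$, and finally choose $\varepsilon$.
\end{proof}

\begin{lemma}[\emph{A successful candidate}]\label{lem:cand}
There is a matched code, independent of $\bar v$, with the following property. Whenever Algorithm~\ref{alg:main} starts a run of it, the run is never abandoned with conditional probability at least $p_0^J$. If the plant has no repeated resonance, the run is never abandoned.
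\end{lemma}
\begin{proof}
Take $b,L,\vartheta,\varepsilon$ from Lemma~\ref{lem:level}. In this proof $K$ denotes constants that may depend on the parameters already chosen, but not on $r$, $\bar v$ or $M$. We first assume that all proposed inputs are applied.

The set $\mathcal B(Y)$ contains a ball about $0$ of radius $Y^{1/n}/K$, and $\|x_{t_*}\|\le Kr$ by \eqref{eq:Gamma}. Choose $Q$ so that $x_{t_*}\in\mathcal B(Y_+)$ always holds. Lemma~\ref{lem:level} then applies to each successive level until a draw is bad. If $\bar v\le1$, then $Y_-\le4\varepsilon^{-n}$. So there is a constant $R\ge1$, independent of $\bar v_0$ and the $U_i$, such that the local rule is entered with $\|z_s\|\le R$ if no draw was bad.

When $(A,B)$ is stabilizable and $\rho(A)\le1$, every state of the noise-free system can be driven asymptotically to zero by inputs of arbitrarily small amplitude \cite{YSS}. Apply this to the columns of $\Gamma$, truncate, and perturb to rational values. For any $\delta>0$ we obtain $H'$ and $U_i$ with
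\[
\|U_i\|\le\delta,\qquad\Big\|A^{H'}\Gamma+\sum_{i<H'}A^{H'-1-i}BU_i\Big\|\le\delta .
\]
In a cycle from $s$ to $s'$ we then have $\|x_{s+H'}\|\le\delta\|z_s\|+K\bar v$ and $\|z_{s'}\|\le K_0(\|x_{s+H'}\|+\bar v)$, where $K_0$ depends only on the plant, $\eta$ and $T$. Choose $\delta\le1/(2K_0)$ so that $\UU$ contains the ball of radius $\delta R$. Then $\|z_{s'}\|\le\|z_s\|/2+K\bar v$. Choose $\bar v_0$ with $K\bar v_0\le R/2$. For $\bar v\le\bar v_0$, every cycle now starts with $\|z\|\le R$, so all inputs lie in $\UU$. Cycles have bounded length, so the local rule entered at $s$ satisfies
\begin{equation}\label{eq:local}
\|u_t\|+\|z_t\|\le K\big(e^{-(t-s)/K}\|z_s\|+\bar v\big).
\end{equation}

We claim that, for large $M$, $\|u_t\|,\|z_t\|\le E(t)$ before the first bad draw. If $r\le\bar v_0$, this follows from \eqref{eq:local}. Let $r>\bar v_0$. The descent from $Y_+$ to $Y_-$ and the wait after it last at most $K(1+r)^n$ steps, during which $\|u_t\|,\|z_t\|\le K(1+r)^n$. For $M\ge K$ we have $E(t)\ge\bar v_0M(1+r)^n/e$ in this period, which suffices for large $M$. Afterwards there are two cases. If $\bar v>\bar v_0$, both norms are at most $K(1+\bar v)\le K(1+1/\bar v_0)\bar v$. If $\bar v\le\bar v_0$, then \eqref{eq:local} with $s\le t_*+\Psi$ and $\Psi\ge K$ bounds them by $eKRe^{-(t-t_*)/\Psi}+K\bar v$. Each bound is at most $E(t)$ for large $M$, as claimed.

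So the algorithm neither alters an input nor abandons the run before a bad draw. A run makes at most $J$ draws, and none if the plant has no repeated resonance. If all earlier draws were good, the next one occurs at a regular instant. By Lemma~\ref{lem:draw} it is good with conditional probability at least $p_0$. The probability of no bad draw is therefore at least $p_0^J$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:plant}--\ref{as:dos} hold, and suppose that
\begin{equation}\label{eq:cond}
\rho(A)\le1\qquad\text{and}\qquad\Lambda<1 .
\end{equation}
Then Algorithm~\ref{alg:main} keeps $u_t\in\UU$, and the following statements hold.
\begin{enumerate}
\item For every $\gamma\in(0,1)$ there are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$, depending only on $\gamma$, the plant, $\eta$, $\UU$, $\WW$ and $T$, such that \eqref{eq:iss} holds with probability at least $1-\gamma$ for every $x_0$, every $\bar v$ and every adversary. In particular, the state is almost surely bounded, and it almost surely tends to zero if $\bar v=0$.
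\item If the plant has no repeated resonance, $\beta$ and $\alpha$ can be chosen so that \eqref{eq:iss} holds for every outcome of the draws. It then holds for the deterministic controller obtained by setting $\chi=0$.
\end{enumerate}
Conversely, if \eqref{eq:cond} fails, no controller with inputs in $\UU$ has property 1), whatever information it receives.
\end{theorem}
\begin{proof}
The converse is Proposition~\ref{pro:nec}. By Lemma~\ref{lem:cand}, the algorithm moves past the $i$th occurrence of the successful code with probability at most $(1-p_0^J)^i$. So there is an integer $I$, independent of $x_0$, $\bar v$ and the adversary, such that with probability at least $1-\gamma$ only the first $I$ candidates are used. Without repeated resonances this holds surely, with $I$ the position of the first occurrence. We prove \eqref{eq:iss} on this event.

Put $R_t:=\|x_t\|+\|z_t\|+\bar v$. Consider a run of any candidate, matched or not, started at $t_*$. Let $t>t_*$ be an instant of the run, possibly the one at which it is abandoned, and let $s$ be the last reception before $t$. Then $t-s\le T$ and $\|z_s\|\le E(s)$, and the inputs on $[s,t)$ have norm at most $E(s)$. By \eqref{eq:Gamma} and \eqref{eq:sys},
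\[
R_t\le KE(s)\le Ke^TE(t),
\]
where $K$ depends only on the plant, $\eta$ and $T$. The bound $R_t\le Ke^TE(t)$ also holds at $t_*$. The envelope \eqref{eq:env} increases with $r$, $M$ and $n$, and $r\le R_{t_*}$. Taking the largest $M$ and $n$ among the first $I$ codes gives $\beta_0\in\mathcal{KL}$ and $K_1\ge1$ such that, in every run,
\[
R_t\le\beta_0(R_{t_*},t-t_*)+K_1\bar v\le\alpha_0(R_{t_*}),\qquad\alpha_0(r):=\beta_0(r,0)+K_1r .
\]
Let $s_0<\eta+T$ be the first reception, and let $\alpha_1$ be the $I$-fold composition of $\alpha_0$. At most $I$ runs cover $[s_0,t]$, so one of them occupies at least $(t-s_0)/I$ steps of it. Use the first inequality for that run and the second for the others. Then
\[
R_t\le\alpha_1\Big(\beta_0\big(\alpha_1(R_{s_0}),(t-s_0)/I\big)+K_1\bar v\Big).
\]
Finally, $R_{s_0}$ and the states before $s_0$ are $O(\|x_0\|+\bar v)$. Separating the terms in $x_0$ and $\bar v$ by $g(a+a')\le g(2a)+g(2a')$, which holds for nonnegative increasing $g$, yields \eqref{eq:iss}.
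\end{proof}

\begin{remark}[\emph{Noise and DoS}]
Condition \eqref{eq:cond} involves neither $T$ nor the measurement noise. Longer blackouts affect $\beta$ and $\alpha$, but not which disturbance sets can be tolerated. So for the plants that bounded inputs can stabilize globally, the trade-off described in \cite{Liu} concerns performance and not stability.
\end{remark}

\begin{remark}[\emph{Unknown noise bound}]
If $\bar v$ is unknown, add an integer $V$ to each code and use it in place of $\bar v$. Lemma~\ref{lem:cand} holds for the successful code with any $V\ge\bar v$. The proof of Theorem~\ref{thm:main} then applies with $\bar v$ replaced by the largest $V$ among the first $I$ codes. Under the same condition \eqref{eq:cond}, it gives $\|x_t\|\le\beta(\|x_0\|,t)+K$ with probability at least $1-\gamma$, where $\beta$ and $K$ may now depend on $\bar v$.
\end{remark}

\begin{remark}[\emph{Known frequencies}]\label{rmk:known}
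If the model is known, run the successful code with \eqref{eq:draw} replaced by $\hat\lambda_j=\lambda_j$. This is a deterministic controller that satisfies \eqref{eq:iss}. Hence \eqref{eq:cond} is also the exact condition for model-based control.
\end{remark}

\section{An Example Requiring Randomization}
Identify $\mathbb R^2$ with $\mathbb C$. For $\theta\in(0,\pi)$ and $\lambda=e^{\ii\theta}$, consider the double oscillator
\begin{equation}\label{eq:ex}
y_{t+1}=\lambda y_t+\xi_t,\qquad\xi_{t+1}=\lambda\xi_t+u_t+d_t,\qquad|u_t|\le1,\quad|d_t|\le1-\mu,
\end{equation}
with output $y_t$. This is a controllable and observable real plant of order four, with $\eta=2$ and one repeated resonance. By Remark~\ref{rmk:load}, $\Lambda=1-\mu$. For every $\mu\in(0,1)$, it is stabilized by Algorithm~\ref{alg:main} in the sense of Theorem~\ref{thm:main}, and by a deterministic controller that knows $\theta$.

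\begin{theorem}\label{thm:gap}
There is an absolute constant $\mu>0$ with the following property. Let $\Theta\subset(0,\pi)$ be any interval of positive length. Let $u_t$, with $|u_t|\le1$, be any deterministic function of $t,y_0,\dots,y_t$. Then there are $\theta\in\Theta$, an initial state, and a disturbance with $|d_t|\le1-\mu$ for which the closed loop \eqref{eq:ex} satisfies $|y_t|\to\infty$.
\end{theorem}

The output behaves like a particle observed from a frame that rotates at an unknown rate, and the disturbance will push it outward. Changing the assumed rate adds a centrifugal force and a Coriolis force. The first helps the push. The second is perpendicular to it, so hiding it has only a second-order cost.

\begin{proof}
Fix $a=10^{-3}$, $\kappa=10^{-15}$ and $\mu=10^{-33}$. We have not tried to optimize these values. The notation of this proof is independent of the previous section, and implied constants are absolute.

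We construct the output sequence first, which also determines the inputs. Put $P_t(\theta):=2e^{\ii\theta}y_t-e^{2\ii\theta}y_{t-1}$. Eliminating $\xi$ from \eqref{eq:ex} gives $y_{t+1}=P_t(\theta)+u_{t-1}+d_{t-1}$. Call $\theta$ \emph{consistent} up to time $t$ if
\[
|y_{s+1}-P_s(\theta)-u_{s-1}|\le1-\mu\qquad\text{for }1\le s<t .
\]
Write $r_t=|y_t|$, $\Delta_t=r_t-r_{t-1}$ and $\omega_t=\arg(y_t/y_{t-1})$, taking the argument nearest to the center of the current frequency interval.

The construction has stages $R=R_0,16R_0,16^2R_0,\dots$, where $R_0$ is sufficiently large. Let $\varepsilon:=a/\sqrt R$. Stage $R$ starts at a time $t_0$ at which
\begin{itemize}
\item[(i)] $r_0\le\dots\le r_{t_0}$ and $R/16\le r_{t_0}\le R$;
\item[(ii)] a closed interval $I_0\subset\Theta$ of half-width $4\varepsilon$ is consistent up to $t_0$.
\end{itemize}
The stage ends at the first $t$ with $r_t>R$. For the first stage choose any $I_0\subset\Theta$ of this width, with center $\theta_0$, and set $t_0=1$, $y_0=R_0/16$ and $y_1=e^{\ii\theta_0}y_0$. Then $|y_1-e^{\ii\theta}y_0|\le\sqrt{R_0}$ on this interval, which will contain all later ones.

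In each stage, let $I$ be an outer quarter of $I_0$ farthest from $\omega_{t_0}$. It has half-width $\varepsilon$ and distance at least $2\varepsilon$ from $\omega_{t_0}$. Let $\theta_c$ be its center. We keep all of $I$ consistent and keep $r_t$ nondecreasing. Suppose that this has been done up to $t\ge t_0$, and that $r_t\le R$.

\textbf{Step 1: A speed bound.} For $\theta\in I$ put $V_s:=e^{-\ii\theta s}y_s-e^{-\ii\theta(s-1)}y_{s-1}$. Consistency gives $|V_{s+1}-V_s|\le2$, and $|V_1|\le\sqrt R$. Let $h=\lceil\sqrt R\rceil$. If $t\le h$, then $|V_t|\le3\sqrt R$. If $t>h$, the sum of the last $h$ terms telescopes to a number of modulus at most $2R$. So $h|V_t|\le2R+h(h-1)$, and again $|V_t|\le3\sqrt R$.

With $\psi:=\theta-\omega_t$ we have $|V_t|^2=\Delta_t^2+4r_tr_{t-1}\sin^2(\psi/2)$. For large $R_0$ it follows in turn that
\begin{equation}\label{eq:speed}
0\le\Delta_t\le3\sqrt R,\qquad r_{t-1}\ge R/32,\qquad|\psi|\le100/\sqrt R .
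\end{equation}

\textbf{Step 2: The next output.} Let $\nu_t:=e^{\ii\omega_t}y_t/r_t$, which has modulus one. Using $(e^{\ii\psi}-1)^2=-4e^{\ii\psi}\sin^2(\psi/2)$ and then \eqref{eq:speed},
\begin{align*}
P_t(\theta)/\nu_t&=2r_te^{\ii\psi}-r_{t-1}e^{2\ii\psi}
=r_{t-1}+\big(2\Delta_t+4r_{t-1}\sin^2(\psi/2)\big)e^{\ii\psi}\\
&=r_t+\Delta_t+r_t\psi^2+2\ii\Delta_t\psi+O(R^{-1/2}).
\end{align*}
Put $m_t:=\min_{\theta\in I}r_t(\theta-\omega_t)^2$ and $g_t:=1-2\mu-4\varepsilon^2\Delta_t^2\ge1/2$. Choose
\begin{equation}\label{eq:next}
y_{t+1}:=u_{t-1}+\nu_t\big[r_t+\Delta_t+m_t+g_t+2\ii\Delta_t(\theta_c-\omega_t)\big].
\end{equation}
For every $\theta\in I$,
\[
\frac{y_{t+1}-P_t(\theta)-u_{t-1}}{\nu_t}=g_t-(r_t\psi^2-m_t)-2\ii\Delta_t(\theta-\theta_c)+O(R^{-1/2}).
\]
By \eqref{eq:speed}, $0\le r_t\psi^2-m_t\le R\cdot2\varepsilon\cdot200/\sqrt R=0.4\le g_t$. Apart from the error term, the modulus of the right side is therefore at most
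\[
\big(g_t^2+4\varepsilon^2\Delta_t^2\big)^{1/2}\le g_t+4\varepsilon^2\Delta_t^2=1-2\mu .
\]
For large $R_0$, all of $I$ is consistent up to $t+1$.

\textbf{Step 3: Outward motion.} The real part of $y_{t+1}/\nu_t$ is a lower bound for $r_{t+1}$. Since $|u_{t-1}|\le1$, equation \eqref{eq:next} gives
\[
\Delta_{t+1}\ge\Delta_t+m_t-2\mu-4a^2\Delta_t^2/R .
\]
The function $x-4a^2x^2/R$ increases on $[0,3\sqrt R]$, and $2\mu+4a^2\kappa^2\le\kappa^2/100$. Hence
\begin{equation}\label{eq:radial}
\Delta_{t+1}\ge\min\{\Delta_t,\kappa\sqrt R\}+m_t-\kappa^2/100 .
\end{equation}
The number $y_{t+1}/\nu_t=r_{t+1}e^{\ii(\omega_{t+1}-\omega_t)}$ has real part at least $R/32$ and imaginary part at most $601$ in absolute value. So $|\omega_{t+1}-\omega_t|\le2\cdot10^4/R$. As long as $t-t_0\le5\cdot10^{-8}\sqrt R$, the distance from $\omega_t$ to $I$ is therefore at least $\varepsilon$, and $m_t\ge a^2/16$.

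By \eqref{eq:radial}, during this period $\Delta_t$ increases by at least $4\cdot10^{-8}$ per step until it reaches $\kappa\sqrt R$. The period is long enough for this to happen, unless the stage ends first. From that moment, \eqref{eq:radial} gives $\Delta_t\ge\kappa\sqrt R/2$ for another $\lfloor50\sqrt R/\kappa\rfloor$ steps, or until the stage ends. That many steps would increase $r_t$ by more than $R$. So the stage does end, and $\Delta_t\ge0$ throughout, as the induction requires.

At the end of the stage, $R<r_t\le R+3\sqrt R+2\le16R$. The interval $I$ is consistent and has half-width $4a/\sqrt{16R}$. Thus (i) and (ii) hold for the next stage.

The nested intervals have a common point $\theta$, which is consistent at all times. Take $\xi_0=y_1-e^{\ii\theta}y_0$ and $d_{t-1}=y_{t+1}-P_t(\theta)-u_{t-1}$. Because the controller is deterministic, the closed loop \eqref{eq:ex} produces exactly the constructed outputs, and $r_t\to\infty$.
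\end{proof}

\begin{remark}[\emph{Offline data do not remove the loss}]
A finite record of \eqref{eq:ex} with $|d_t|<1-\mu$ could also have been produced, within the disturbance bound, by every frequency in some interval. A deterministic controller designed from that record therefore fails for some plant consistent with it. Better data narrow the interval, but $\mu$ does not depend on its width. Algorithm~\ref{alg:main} escapes this argument because the frequency is fixed before the draws are made.
\end{remark}

\section{Conclusions}
For stabilizable and observable linear plants with bounded inputs, $\rho(A)\le1$ and $\Lambda<1$ are necessary for global ISS even with complete information. They are also sufficient, in probability, for one controller that has no model, knows a noise bound, and receives noisy output packets through a channel with bounded blackouts. Deterministic control reaches the same limit for plants without repeated resonances, but not for all plants. The size of the deterministic loss remains open, as does the design of a controller that reaches the limit with moderate transients.

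\end{document}
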